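\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\title{Resistance Sparsifiers for Regular Expanders, Greedily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dinitz, Krauthgamer and Wagner (RANDOM, 2015) that dense regular expanders have $(1+\epsilon)$-resistance sparsifiers with $\tilde O(n/\epsilon)$ edges. The proof does not need density. For every unweighted $D$-regular graph on $n$ nodes with edge-expansion at least $\gamma D$, it produces a sparsifier with $O(\gamma^{-4}\epsilon^{-1}n\log n)$ edges in deterministic polynomial time.

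The main step is to find a sparse regular expander inside the given graph. We do this by a greedy rule, whose analysis rests on one inequality that is proved by expanding a square. Beyond basic linear algebra, the sparsification theorem uses only Cheeger's inequality and the decomposition of a regular bipartite graph into perfect matchings.
\end{abstract}

\section{Introduction}

A sparsifier of a graph is a reweighted subgraph that has few edges and approximately retains some chosen quantities. How few edges suffice depends on the quantities. To retain the whole Laplacian quadratic form of an $n$-node graph within a factor $1\pm\epsilon$, one needs $\Theta(n/\epsilon^2)$ edges in the worst case~\cite{BSS12}. Dinitz, Krauthgamer and Wagner (DKW)~\cite{DKW15} conjectured that $\tilde O(n/\epsilon)$ edges are enough to retain the \emph{effective resistances}, and their main theorem confirms this for dense regular expanders.

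Their starting point is that in a good $d$-regular expander all resistances are close to $2/d$~\cite{vLRH14}. It therefore suffices to find a sparse subgraph that both expands and is regular. This is the hard part of their proof. It takes an extension of the cut-matching game, a layering of the vertex set, and a recursive embedding with low congestion. The conjecture was later settled for general graphs by means of short cycle decompositions and matrix concentration~\cite{CGP18}, and a second proof uses matrix discrepancy~\cite{LWZ25}. All three arguments need substantial machinery even when the input is a regular expander, which suggests the following question.

\begin{question}
Can one find a sparse regular expander inside a dense one, and thereby a resistance sparsifier, by a plain averaging argument?
\end{question}

We show that one can. The subgraph is constructed in Sections~\ref{sec:subgraphs} and~\ref{sec:selection}, and its resistances are computed in Section~\ref{sec:resistance}.

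\subsection{Results and Techniques}

Graphs are undirected and simple, have $n\ge2$ nodes and at least one edge, and carry weights only where we say so. Subgraphs are spanning. A weighted graph is \emph{$d$-regular} if the weights at each node sum to $d$. Its Laplacian is then $L=dI-A$, where $A$ is the weighted adjacency matrix. We write $L^+$ for the pseudo-inverse of $L$ and $e_u$ for the indicator vector of a node $u$.

\begin{definition}[Resistance Sparsifier]
In a connected weighted graph $G$ with Laplacian $L$, the \emph{effective resistance} between $u$ and $v$ is $R_G(u,v):=(e_u-e_v)^TL^+(e_u-e_v)$. A connected reweighted subgraph $H$ of $G$ is a \emph{$(1+\epsilon)$-resistance sparsifier} if all pairs $u,v$ satisfy
\[ (1-\epsilon)R_H(u,v)\le R_G(u,v)\le(1+\epsilon)R_H(u,v). \]
\end{definition}

\begin{definition}[Expansion and Gap]
The \emph{edge-expansion} $\phi(G)$ is the minimum of $w(S,\bar S)/|S|$ over node sets $S$ with $0<|S|\le n/2$, where $w(S,\bar S)$ is the weight of the edges leaving $S$. The \emph{gap} $\mu(G)$ is the second-smallest eigenvalue of the (unnormalized) Laplacian.
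\end{definition}

Below, ``efficiently'' stands for deterministic polynomial time, and all constants hidden in $O(\cdot)$ are absolute. The main theorem is as follows.

\begin{theorem}\label{thm:resistance}
Let $0<\gamma\le1$ and $0<\epsilon<1$, and let $G$ be a $D$-regular graph on $n$ nodes with $\phi(G)\ge\gamma D$. One can efficiently find a $(1+\epsilon)$-resistance sparsifier of $G$ with $O(\gamma^{-4}\epsilon^{-1}n\log n)$ edges.
\end{theorem}

The original statement \cite[Theorem 1.6]{DKW15} fixes $\beta,\gamma>0$ and assumes in addition that $D\ge\beta n$, that $\epsilon>n^{-0.99}$ and that $n$ is large. It gives $\epsilon^{-1}n(\log n)^{O(1/\beta\gamma^2)}$ edges in randomized polynomial time. Theorem~\ref{thm:resistance} implies it, because necessarily $\beta,\gamma\le1$, and so $O(\gamma^{-4}\log n)\le(\log n)^{2}\le(\log n)^{2/\beta\gamma^2}$ for large $n$.

As in~\cite{DKW15}, the sparsifier comes from a structural result.

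\begin{theorem}\label{thm:subgraph}
Let $G$ be a $D$-regular graph on $n$ nodes with $\phi(G)\ge\gamma D>0$. Let $k,t$ be positive integers with $t\ge8\gamma^{-2}\ln(4n)$ and $kt\le\gamma^2D/8$. One can efficiently find a $2kt$-regular subgraph $H$ of $G$, with edge weights in $\{1,2\}$, such that $\mu(H)\ge k$ and $\phi(H)\ge k/2$.
\end{theorem}

To prove it, we split $G$ into $2$-regular pieces and regard each piece as one step of a lazy random walk. We repeatedly append the unused piece that brings the walk closest to uniform. Since $G$ expands, an average piece makes progress, and the walk mixes within $t$ steps. On the other hand, the walk hardly moves a vector that has small Laplacian energy on the chosen pieces. Hence every unit vector orthogonal to the constants has large energy, which means that the pieces form an expander. Both halves of this argument are instances of a single inequality (Lemma~\ref{lem:step}).

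A different splitting removes the weights. This variant plays no role in Theorem~\ref{thm:resistance}.

\begin{theorem}\label{thm:unweighted}
Let $G$ be a $D$-regular graph on $n$ nodes with $\phi(G)\ge\gamma D>0$, and let $t$ be an integer with $16\gamma^{-2}\ln(4n)\le t\le\gamma^2(D-1)/32$. One can efficiently find an unweighted $2t$-regular subgraph $H$ of $G$ with $\phi(H)\ge1/2$.
\end{theorem}

For fixed $\beta,\gamma$, with $D\ge\beta n$ and $n$ large, Theorems~\ref{thm:subgraph} (with $k=1$) and~\ref{thm:unweighted} give subgraphs of degree $O(\gamma^{-2}\log n)$. They therefore imply the two structural results \cite[Theorems 1.7 and 1.8]{DKW15}. The second of these was stated for a suitable $\gamma$ depending on $\beta$, and here it holds for every $\gamma>0$.

\subsection{Related Work}

Chu, Gao, Peng, Sachdeva, Sawlani and Wang~\cite{CGP18} proved the DKW conjecture. Within each part of an expander decomposition, they thin the graph in repeated rounds along short even cycles. They control the outcome by matrix concentration and a variance estimate, and then transfer these guarantees to the pseudo-inverse. Lau, Wang and Zhou~\cite{LWZ25} replaced the cycles by a deterministic discrepancy walk for matrix partial coloring, and obtained $O(\epsilon^{-1}n\log^{3.5}n)$ edges for all unweighted graphs. Both results cover far more graphs than ours, which concerns regular expanders only. Becchetti, Clementi, Natale, Pasquale and Trevisan~\cite{BCNPT} find a bounded-degree expander inside a dense regular one, but it is only approximately regular.

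From~\cite{DKW15} we keep the reduction to a regular expanding subgraph, and the idea of assembling that subgraph from perfect matchings of the double cover. The closest selection procedure we know is that of Li and Vaughn~\cite{LV26}, who build spectral sparsifiers of expanders by choosing matchings greedily. They follow the derandomized matrix Chernoff bound of Wigderson and Xiao~\cite{WX08}, which rests on matrix exponentials and the Golden--Thompson inequality. A matrix Chernoff bound could also do the job of our Section~\ref{sec:selection}. The point of that section is that only a crude lower bound on one eigenvalue is required, and for this the Euclidean norm suffices.

The steps of our argument have their own precedents. The potential function is that of Khandekar, Rao and Vazirani~\cite{KRV09}, also used in~\cite{DKW15}; see~\cite{OSVV08} for a spectral treatment of their game. Its decay under averaging is the calculation behind the randomized Kaczmarz method~\cite{SV09}, and Chen, Moore and Russell~\cite{CMR13} prove a related tail bound for products of positive contractions. The passage from a small product to a large sum is known, for projections, as Gao's quantum union bound or the converse of the detectability lemma~\cite{Gao15,AAV16}. Lemma~\ref{lem:step} itself is the usual one-step estimate for gradient descent on a quadratic loss (compare~\cite{CLW96}), and Lemma~\ref{lem:resistance} is a version for regular graphs of the estimate of von Luxburg, Radl and Hein~\cite{vLRH14}. Our contribution is the observation that these few calculations, all carried out below, prove the whole theorem.

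\section{Regular Expanding Subgraphs}\label{sec:subgraphs}

This section reduces Theorems~\ref{thm:subgraph} and~\ref{thm:unweighted} to a statement about selecting matrices from a list.

\paragraph{Notation and standard facts.}
For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. The Laplacian $L_G$ maps the subspace $\one^\perp\subset\R^n$ to itself, and $\mu(G)$ is its least eigenvalue there. We use two textbook facts.

\begin{fact}[Cheeger's inequalities; see \cite{HLW06}]\label{fact:cheeger}
If $G$ is $D$-regular and $\phi(G)\ge\gamma D>0$, then $\mu(G)\ge\gamma^2D/2$. Every weighted regular graph $H$ has $\phi(H)\ge\mu(H)/2$.
\end{fact}

\begin{fact}[K\H{o}nig; see \cite{LP86}]\label{fact:konig}
A square $0/1$ matrix whose rows and columns all sum to $m$ is a sum of $m$ permutation matrices. They can be found efficiently by repeated bipartite matching.
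\end{fact}

\subsection{Greedy Selection}

Given operators $L_1,\dots,L_m$ and positive integers $k,t$, the \emph{greedy rule} runs $k$ rounds, each of which goes as follows.
\begin{enumerate}
\item Set $X\leftarrow I$.
\item Repeat $t$ times: among the indices not yet chosen in any round, choose an $i$ that minimizes $\norm{(I-L_i)X}_F$, and set $X\leftarrow(I-L_i)X$.
\end{enumerate}
The next theorem is proved in Section~\ref{sec:selection}.

\begin{theorem}[Selection]\label{thm:selection}
Let $L_1,\dots,L_m$ be symmetric operators on a nonzero Euclidean space of dimension at most $n$. Suppose that $0\preceq L_i\preceq I$ for all $i$, and that $\sum_iL_i\succeq2\alpha mI$ for some $\alpha>0$. If $t\ge\alpha^{-1}\ln(4n)$ and $kt\le\alpha m$, then the greedy rule chooses a set $S$ of $kt$ indices with
\[ 4\sum_{i\in S}L_i\succeq kI. \]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:subgraph}}\label{sec:weighted}

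By Fact~\ref{fact:konig}, the adjacency matrix of $G$ is a sum of permutation matrices, $A=P_1+\dots+P_D$. Put
\begin{equation}\label{eq:pieces}
L_i:=\tfrac14(2I-P_i-P_i^T).
\end{equation}
Then $L_i$ is symmetric, $L_i\one=0$, and $0\preceq L_i\preceq I$ because $P_i$ is orthogonal. Regard the $L_i$ as operators on $\one^\perp$. There, Fact~\ref{fact:cheeger} gives
\[ \sum_{i=1}^DL_i=\tfrac12L_G\succeq\tfrac14\gamma^2D\cdot I. \]
So Theorem~\ref{thm:selection} applies with $m=D$ and $\alpha=\gamma^2/8$, and yields a set $S$ of size $kt$.

Let $H$ have the weighted adjacency matrix $\sum_{i\in S}(P_i+P_i^T)$. This matrix is symmetric and integral, has row sums $2kt$, and lies entrywise between $0$ and $2A$. Thus $H$ is a $2kt$-regular subgraph of $G$ with weights in $\{1,2\}$. Its Laplacian is $4\sum_{i\in S}L_i$, so $\mu(H)\ge k$, and $\phi(H)\ge k/2$ by Fact~\ref{fact:cheeger}.

To run the greedy rule, store $X$ as an $n\times n$ matrix, starting each round from the projection $I-\frac1n\one\one^T$ onto $\one^\perp$. There are $kt\le n$ steps, each with at most $n$ matrix products. All entries are multiples of $1/(4^tn)$ in $[-1,1]$, so exact arithmetic takes polynomial time. \qed

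\medskip
The $P_i$ are the perfect matchings of the double cover of $G$, as in \cite[Section 2.3]{DKW15}. Unlike the reduction there, the proof above does not need the double cover to expand. This matters for bipartite $G$, whose double cover is disconnected.

\subsection{Proof of Theorem~\ref{thm:unweighted}}

The hypothesis gives $\gamma D\ge\gamma^2D\ge32$. If $D$ is even, let $G'=G$. If $D$ is odd, then $G$ has a perfect matching (Proposition~\ref{prp:matching}), and we delete it to get $G'$. In both cases $G'$ is $2m$-regular with $m=\lfloor D/2\rfloor$. The Laplacian of a perfect matching has largest eigenvalue $2$, so
\[ \mu(G')\ge\gamma^2D/2-2\ge\gamma^2D/4. \]

As in the usual proof of Petersen's $2$-factor theorem, orient $G'$ along an Euler tour. Its adjacency matrix becomes $B+B^T$, where $B$ is a $0/1$ matrix with all row and column sums equal to $m$. Write $B=P_1+\dots+P_m$ by Fact~\ref{fact:konig}, and define $L_i$ by~\eqref{eq:pieces}. With $\alpha=\gamma^2/16$ we have $\sum_iL_i=\frac14L_{G'}\succeq2\alpha mI$ on $\one^\perp$, and $\alpha^{-1}\ln(4n)\le t\le\alpha m$. Apply Theorem~\ref{thm:selection} with $k=1$ and finish as in Section~\ref{sec:weighted}. This time $\sum_{i\in S}(P_i+P_i^T)$ is entrywise at most $B+B^T$, so $H$ is unweighted. \qed

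\section{Proof of the Selection Theorem}\label{sec:selection}

We first record what one step does to distances.

\begin{lemma}\label{lem:step}
If $L$ is symmetric and $0\preceq L\preceq I$, then for all vectors $x,y$,
\[ \norm{(I-L)y-x}^2\le\norm{y-x}^2+x^TLx-(y-x)^TL(y-x). \]
\end{lemma}
\begin{proof}
The left side equals $\norm{y-x}^2-2(y-x)^TLy+y^TL^2y$. The right side equals the same expression with $y^TLy$ as its last term, and $L^2\preceq L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Fix a round, and let $i_1,\dots,i_t$ be the indices it chooses. It suffices to show that $\sum_{j}L_{i_j}\succeq\frac14I$, since we can then add up the $k$ rounds.

\emph{The product is small.} At any step, fewer than $kt\le\alpha m$ indices have been chosen, and each has $L_i\preceq I$. So the set $T$ of remaining indices satisfies $\sum_{i\in T}L_i\succeq\alpha mI\succeq\alpha|T|I$, and in particular is nonempty. Lemma~\ref{lem:step} with $x=0$ reads $\norm{(I-L_i)y}^2\le\norm y^2-y^TL_iy$. Averaging over $i\in T$ and summing over the columns $y$ of $X$ gives
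\[ \frac1{|T|}\sum_{i\in T}\norm{(I-L_i)X}_F^2\le(1-\alpha)\norm X_F^2. \]
The greedy choice is at least as good as the average. At the end of the round we therefore have $\norm X_F^2\le ne^{-\alpha t}\le\frac14$, and so $\norm{Xx}\le\frac12\norm x$ for every $x$.

\emph{Hence the sum is large.} Given $x$, let $y_0=x$ and $y_j=(I-L_{i_j})y_{j-1}$, so that $y_t=Xx$. Dropping the last term in Lemma~\ref{lem:step} gives $\norm{y_j-x}^2\le\norm{y_{j-1}-x}^2+x^TL_{i_j}x$. Summing over $j$,
\[ \sum_{j=1}^tx^TL_{i_j}x\ \ge\ \norm{Xx-x}^2\ \ge\ \tfrac14\norm x^2. \qedhere \]
\end{proof}

\section{From Expansion to Resistances}\label{sec:resistance}

Theorem~\ref{thm:resistance} follows from Theorem~\ref{thm:subgraph} and the next estimate, which holds for bipartite and non-bipartite graphs alike.

\begin{lemma}\label{lem:resistance}
Let $F$ be a weighted $d$-regular graph with edge weights at most $w$ and gap $\mu>0$. For all nodes $u\ne v$,
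\[ 1-\frac wd\ \le\ \frac d2\,R_F(u,v)\ \le\ 1+\frac w\mu. \]
\end{lemma}
\begin{proof}
Let $L=dI-A$ be the Laplacian of $F$, and let $b=e_u-e_v$. Both $b$ and $Ab$ lie in $\one^\perp$, where $L^+$ is the inverse of $L$. Substituting $db=Lb+Ab$, we get
\[ d^2\,b^TL^+b=b^TLb+2b^TAb+(Ab)^TL^+(Ab)=2d-2A_{uv}+(Ab)^TL^+(Ab). \]
Here $0\le A_{uv}\le w$, and the last term lies between $0$ and $\norm{Ab}^2/\mu$. Each column of $A$ has entries in $[0,w]$ that sum to $d$, so $\norm{Ab}^2\le\norm{Ae_u}^2+\norm{Ae_v}^2\le2wd$. Dividing by $2d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resistance}]
Let $k=\lceil4/\epsilon\rceil$ and $t=\lceil8/\gamma^2\rceil\cdot\lceil\log_2(4n)\rceil$. If $kt>\gamma^2D/8$, then $G$ has only $nD/2<4nkt/\gamma^2=O(\gamma^{-4}\epsilon^{-1}n\log n)$ edges, and we output $G$ itself.

Otherwise Theorem~\ref{thm:subgraph} gives a subgraph $H$ of weighted degree $d=2kt$, with at most $nkt=O(\gamma^{-2}\epsilon^{-1}n\log n)$ edges. In this case $D\ge8k$ and $\mu(G)\ge\gamma^2D/2\ge4k$. So each of $G$ and $H$ has weights at most $2$, degree at least $2k$, and gap at least $k$. By Lemma~\ref{lem:resistance}, for all $u\ne v$,
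\[ \frac D2R_G(u,v),\ \ \frac d2R_H(u,v)\ \in\ \Bigl[1-\frac1k,\ 1+\frac2k\Bigr]. \]
The ratio of the two endpoints is $1+\frac3{k-1}\le1+\epsilon$. Output the graph $H'$ obtained by multiplying all weights of $H$ by $D/d$. Since $R_{H'}=\frac dDR_H$,
\[ 1-\epsilon\le\frac1{1+\epsilon}\le\frac{R_G(u,v)}{R_{H'}(u,v)}\le1+\epsilon. \qedhere \]
\end{proof}

\appendix
\section{Appendix: An Omitted Proof}

The following standard consequence of Tutte's theorem is needed only for odd $D$ in Theorem~\ref{thm:unweighted}. Tutte's theorem says that a graph has a perfect matching if, for every node set $T$, deleting $T$ leaves at most $|T|$ components of odd size. Edmonds' algorithm then finds one efficiently. See~\cite{LP86} for both.

\begin{proposition}\label{prp:matching}
If $D$ is odd, then every $D$-regular graph $G$ with $\phi(G)\ge1$ has a perfect matching.
\end{proposition}
\begin{proof}
Every cut of $G$ has at least $D$ edges. Indeed, let its smaller side have $s\ge1$ nodes. If $s\le D$, the cut has at least $s(D-s+1)\ge D$ edges because $G$ is simple. If $s>D$, it has at least $\phi(G)s>D$ edges.

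For nonempty $T$, each component of $G-T$ thus sends at least $D$ edges to $T$, which can receive at most $D|T|$. So there are at most $|T|$ components. For empty $T$ there is no odd component, since $G$ is connected and $n$ is even (as $D$ is odd).
\end{proof}

\end{document}
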